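\documentclass[11pt,a4paper]{article}
\usepackage[left=1.1in,right=1.1in,top=1in,bottom=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newcommand{\Sph}{\mathbb{S}^n}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Tbar}{\overline{T}}
\newcommand{\gfr}{\mathfrak{g}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Rsf}{\mathsf{R}}
\newcommand{\ntr}{\overline{\operatorname{tr}}\,}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

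\title{Global Convergence of Cyclic Proximal Iterations on Spheres\\
and Divergence on Compact Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the constant step cyclic proximal algorithm for the Fr\'echet mean problem when the data are
spread over an entire compact manifold. On the sphere, in every dimension $n\ge2$ and for every step
size, $m$ uniformly random points produce an iteration that converges linearly from every starting
point to a single fixed point, except with probability exponentially small in $m$. The same holds for
a class of nonuniform laws. The analogous statement for compact groups is false. On the compact
symplectic group of large enough rank, for every step size at most $1/2$, the iteration diverges from
almost every starting point with probability tending to one as $m\to\infty$. For each fixed step size
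this also happens on all large enough rotation groups.
\end{abstract}

{\small\noindent{\bfseries 2020 Mathematics Subject Classification:}
Primary 47H10, 37H15, 49M27. Secondary 53C35, 60B20, 62R30.}

\section{Motivation}

Given points $a_1,\dots,a_m$ in a compact connected Riemannian manifold $(G,d)$, the Fr\'echet mean
problem is
\begin{equation}\label{e:mean}
 \argmin_{x\in G}\ \sum_{j=1}^m \tfrac12 d(x,a_j)^2 .
\end{equation}
The cyclic proximal algorithm with constant step $\tau\in(0,1)$ visits the data in turn and moves the
current point the fraction $\tau$ of the way towards each of them. If $T_a$ denotes the move towards
$a$, the algorithm is the fixed point iteration
\begin{equation}\label{e:alg}
 x^{k+1}\in\Tbar(x^k),\qquad \Tbar:=T_{a_m}\circ\cdots\circ T_{a_1}.
\end{equation}

For vanishing steps, convergence was proved by Ba\v{c}\'ak \cite{Bac14} in Hadamard spaces and by Ohta
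and P\'alfia \cite{OhtPal15} under curvature bounds. Rates for constant steps were obtained in
\cite{LauLuk21} for summands with a common minimizer. Luke and Mirhashemi \cite{LukMir26} treat sums
without a common minimizer, under regularity assumptions on $\Tbar$. In positive curvature these
results are local. The largest domains for related methods that we know of are, on the unit sphere,
balls of radius less than $\pi/2$; see \cite{AfsTroVid13} for gradient descent and \cite{BouBruStr26}
for iterated barycenters. The global method of \cite{ArnMic14} relies on simulated annealing.

The experiment on the sphere in \cite[Section 5.2]{LukMir26} lies outside all of this theory. There
\eqref{e:alg} is run on twenty uniformly random points of $\mathbb{S}^2$, and the authors note with
some surprise that convergence looks globally linear. Such data rarely fit in a hemisphere. Each $T_a$
is multivalued at $-a$ and has unbounded derivative nearby. We ask whether the observation reflects a
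theorem and, if so, whether it is a fact about the algorithm or about the sphere.

The relevant ideas come from random dynamics. Contraction in the mean of independent random maps is a
classical source of stability \cite{DiaFre99}; see \cite{BarMal24} for Lipschitz maps with negative
Lyapunov exponents, \cite{HerLukStu22} for randomized proximal algorithms, and \cite{SchSti24} for a
dimension-free contraction rate of a different geodesic walk on the sphere. The passage from local
stability to global synchronization is studied in \cite{FlaGesSch17,CraGesSch15}. These results do not
settle the question, because our maps are discontinuous and \eqref{e:alg} reuses the same maps in
every sweep. Nor is the sign of the exponent evident. Isotropic gradient flows on $\mathbb{R}^n$ have
positive top exponent when $n\geq5$ \cite{LeJ85,BaxHar86}; for isotropic flows on spheres see
\cite{Rai99}.

\subsection{Contribution and Outline}
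Theorem \ref{t:sphere} proves global linear convergence on every sphere $\Sph$, $n\ge2$, for every step
size and with probability exponentially close to one. It assumes no localization and no error bound.
For $n\ge3$ it also shows that of the order of $\tau^{-2}\log(n/\tau)$ points suffice for convergence
from most starting points. Theorem \ref{t:group} shows that on $Sp(n)$ and $SO(n)$ with $n$ large the
same algorithm diverges from almost every starting point. Nonconvergence of cyclic schemes was known
for specially constructed configurations, such as the cyclic projections of \cite{LytPet22}. Here it
is the typical behavior, and the summands are squared distances to points. To our knowledge both
theorems are new.

Section \ref{s:fund} collects background, Section \ref{s:main} states the theorems, and Section
\ref{s:proofs} proves them. Section \ref{s:app} returns to the experiment and shows that for uniform
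data the global limit is asymptotically no closer to the Fr\'echet mean than a random point is.

\section{Fundamentals}\label{s:fund}

Throughout, $\tau\in(0,1)$ and $q:=1-\tau$. Closed balls are written $\Ball_\delta(x)$, and
$\|\cdot\|$ is the operator norm. The set $T_a(x)$ consists of the points at fraction $\tau$ along the
minimizing geodesics from $x$ to $a$. Equivalently, $T_a$ is the prox mapping of $\frac12d(\cdot,a)^2$
with parameter $\tau/q$. It has closed graph. Relaxing it as in \cite{LukMir26} only changes $\tau$.

For $s\in(0,1)$ and $r\in[0,\pi)$ put
\[
 J_s(r):=\frac{\sin sr}{\sin r},\qquad J_s(0):=s,\qquad
 J(r):=J_q(r)=\cos\tau r-\cot r\,\sin\tau r .
\]
Since $t\cot t$ decreases on $(0,\pi)$, $J_s$ is increasing. In particular $J_s\ge s$. Euler's product
formulas give
\begin{equation}\label{e:euler}
 \sin\pi t\le\pi t(1-t^2)(1-t^2/4),\qquad \cos(\pi t/2)\le1-t^2\qquad(0\le t\le1).
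\end{equation}

\subsection{Spheres}
Let $\Sph\subset\mathbb{R}^{n+1}$, $n\ge2$, be the unit sphere and $\sigma$ its uniform probability
measure. If $r:=d(x,a)<\pi$, then
\begin{equation}\label{e:slerp}
 T_a(x)=J_q(r)\,x+J_\tau(r)\,a .
\end{equation}
In polar coordinates about $a$ this is the map $r\mapsto qr$. Let $v$ be a unit tangent vector at $x$,
and let $\xi$ be its component in the direction of $a$. The stretch $Z:=|DT_a(x)v|$ satisfies
\begin{equation}\label{e:Z}
 Z^2=q^2\xi^2+J(r)^2(1-\xi^2),\qquad q\le Z\le J(r).
\end{equation}
When $a$ has law $\sigma$, the variables $r$ and $\xi$ are independent, $r$ has density proportional
to $\sin^{n-1}r$, and $\xi$ is a coordinate of a uniform unit vector in $\mathbb{R}^n$.

\subsection{Compact Groups}
Let $G$ be $SO(n)$ with $n\ge5$, or $Sp(n)\subset U(2n)$ with $n\ge2$, with the bi-invariant Frobenius
metric and Haar probability measure. Its Lie algebra $\gfr$ is simple. Put $N:=\dim\gfr$, and write
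$\ntr:=\frac1N\tr$ for operators on $\gfr$. Tangent spaces are identified with $\gfr$ by left
translation.

The exponential maps $\Bcal:=\{X\in\gfr:\|X\|<\pi\}$ analytically and diffeomorphically onto the set
of elements without eigenvalue $-1$. This set is open and has full measure. The minimizing geodesics
from $x$ to $a$ are the curves $xe^{tX}$ with $xe^X=a$ and $\|X\|\le\pi$, so $T_a(x)$ consists of the
corresponding points $xe^{\tau X}$.

For $X\in\Bcal$ let $\Rsf=\Rsf(X):=\frac12(-(\ad X)^2)^{1/2}$, a symmetric operator on $\gfr$. If $X$
has eigenvalues $i\vartheta_j$, the eigenvalues of $\Rsf$ are
\begin{equation}\label{e:spec}
 \tfrac12|\vartheta_j+\vartheta_k|\in[0,\pi),\qquad j<k\ \text{ for }SO(n),\qquad
 j\le k\ \text{ for }Sp(n).
\end{equation}

\begin{lemma}[differential of the prox mapping]\label{l:diff}
If $a=xe^X$ with $X\in\Bcal$, the differential of $(x,a)\mapsto T_a(x)$ is
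$(v,w)\mapsto M(X)v+L(X)w$, where
\[
 M(X):=e^{-\tau\ad X/2}J_q(\Rsf),\qquad L(X):=e^{q\ad X/2}J_\tau(\Rsf).
\]
Both operators are invertible and analytic in $X$, and the exponential factors are orthogonal.
\end{lemma}
\begin{proof}
Put $z=\ad X$. Differentiating $e^X=x^{-1}a$ gives $\frac{1-e^{-z}}{z}\dot X=w-e^{-z}v$. Hence the
derivative of $xe^{\tau X}$ is
\[
 e^{-\tau z}v+\frac{1-e^{-\tau z}}{z}\dot X
 =\frac{e^{-\tau z}-e^{-z}}{1-e^{-z}}\,v+\frac{1-e^{-\tau z}}{1-e^{-z}}\,w .
\]
It remains to note that $z$ is skew and $J_s(\Rsf)=\sinh(sz/2)/\sinh(z/2)$.
\end{proof}

\subsection{Standard Tools}
We use the following published results.
\begin{enumerate}[(F1)]
\item On a compact manifold with Ricci curvature at least $\kappa>0$ and normalized volume,
$\|e^{t\Delta}f\|_4\le\|f\|_2$ whenever $e^{2\kappa t}\ge3$ \cite[Chapter 5]{BakGenLed14}.
\item The empirical distribution of the eigenangles of a Haar matrix in $SO(n)$ or $Sp(n)$ converges
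weakly, in probability, to the uniform law on $[-\pi,\pi]$. In $Sp(n)$ the eigenangles
$\pm\theta_1,\dots,\pm\theta_n$ are described by the density on $[-\pi,\pi]^n$ proportional to
$\omega(\theta):=\prod_\alpha\sin^2(\alpha(\theta)/2)$, where $\alpha$ runs over the positive roots
$\theta_j\pm\theta_k$ ($j<k$) and $2\theta_j$. The $|\theta_j|$ form a determinantal process on
$[0,\pi]$ with kernel $\frac2\pi\sum_{l=1}^n\sin l\theta\,\sin l\theta'$ \cite[Chapters 3, 4]{Mec19}.
\item Suppose that the derivative of a smooth local diffeomorphism at a fixed point has an eigenvalue
of modulus greater than $1$. Then the points whose forward orbits stay in a small enough neighborhood
of the fixed point lie in a $C^1$ disc of positive codimension \cite[Theorem III.7]{Shu87}.
\end{enumerate}

\section{Main Results}\label{s:main}

The data are drawn once. After that the iteration \eqref{e:alg} is deterministic, and all
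probabilities below refer to the data.

\begin{assumption}[spread data]\label{a:spread}
The points $a_1,\dots,a_m\in\Sph$ are independent with a common law $\mu\le K\sigma$, where
\[
 K:=\max\Big\{1+\frac{\tau}{36},\ \frac12\exp\frac{\tau^2(n-1)}{200}\Big\}.
\]
\end{assumption}
\noindent The uniform law satisfies this for all $n$ and $\tau$. In high dimension the density may be
exponentially large.

\begin{theorem}[global convergence: spheres]\label{t:sphere}
Let $n\ge2$ and $\tau\in(0,1)$, and let Assumption \ref{a:spread} hold.
\begin{enumerate}[(i)]
\item (every starting point). There are $C,c>0$, depending only on $n$ and $\tau$, such that the
following holds with probability at least $1-Ce^{-cm}$. The mapping $\Tbar$ has exactly one fixed
point $x^*$, and every sequence \eqref{e:alg} satisfies
\[
 d(x^k,x^*)\le2e^{-cmk}\qquad\forall k\ge1 .
\]
\item (dimension-free rate). There are absolute constants $C,c>0$ such that, for $n\ge3$, the
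following holds with probability at least $1-Cnm^2e^{-c\tau^2m}$. There are a fixed point $x^*$ of
$\Tbar$ and a set $W$ with $\sigma(W)\ge1-e^{-c\tau^2m}$ such that every sequence \eqref{e:alg} with
$x^0\in W$ satisfies
\[
 d(x^k,x^*)\le2e^{-c\tau^2mk}\qquad\forall k\ge1 .
\]
\end{enumerate}
\end{theorem}

Since $Sp(1)$ is the sphere $\mathbb{S}^3$, Theorem \ref{t:sphere} covers the first of the symplectic
groups. The large ones behave in the opposite way.

\begin{theorem}[divergence: compact groups]\label{t:group}
There are an absolute constant $n_0$ and numbers $n_1(\tau)$ with the following property. Fix $G$ and
$\tau$ as in one of the two cases
\begin{enumerate}[(a)]
\item $G=Sp(n)$, $n\ge n_0$ and $\tau\in(0,1/2]$;
\item $G=SO(n)$, $\tau\in(0,1)$ and $n\ge n_1(\tau)$.
\end{enumerate}
Let $a_1,\dots,a_m$ be independent and Haar distributed. With probability tending to one as
$m\to\infty$, both of the following hold.
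\begin{enumerate}[(i)]
\item (no stable fixed point). $\Tbar$ has at most finitely many fixed points. It is smooth near each
of them, and its derivative there has an eigenvalue of modulus greater than $1$.
\item (divergence). For almost every $x^0\in G$ the sequence \eqref{e:alg} is uniquely determined and
its residual $d(x^k,x^{k+1})$ does not tend to zero.
\end{enumerate}
\end{theorem}

The two theorems are separated by the mean logarithmic stretch of a tangent vector under one random
step. On the sphere $T_a$ stretches strongly only near the single point $-a$. A large Haar matrix has
many eigenvalues near $-1$, so a typical step on the group stretches many directions strongly at once.

\section{Proofs of the Main Results}\label{s:proofs}

Sections \ref{s:contr} and \ref{s:comp} concern spheres and use Assumption \ref{a:spread}. Sections
\ref{s:exp} and \ref{s:count} concern groups. The theorems are deduced in Section \ref{s:end}.

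\subsection{Contraction in the Mean}\label{s:contr}

\begin{lemma}[uniform data]\label{l:unif}
Let $a$ have law $\sigma$. Then $\E Z^{1/2}\le1-\tau^2/18$ for $n\ge2$, and $\E Z\le1-\tau^2/9$ for
$n\ge3$.
\end{lemma}
\begin{proof}
For $n\ge3$ the first bound follows from the second by Jensen's inequality.

\emph{The case $n\ge4$.} Put $s=\E\sin^2\tau r$ and $Y=\E[\cot^2r\,\sin^2\tau r]$. Integration by parts
gives $(n-1)\E[g(r)\cot r]=-\E g'(r)$ for $g=\sin2\tau r$ and for $g=\cot r\,\sin^2\tau r$. Thus
\[
 (n-1)\E[\cot r\,\sin2\tau r]=-2\tau(1-2s),\qquad (n-2)Y=s+\frac{2\tau^2(1-2s)}{n-1}.
\]
Now $\E J^2=1-s-\E[\cot r\,\sin2\tau r]+Y$ and $n\E Z^2=q^2+(n-1)\E J^2$, so
\begin{equation}\label{e:exact}
 \E Z^2=1+\frac{\tau^2}{n-2}-\frac{(n-2+2\tau)^2-1}{n(n-2)}\,s .
\end{equation}
If $\tau\le1/2$, concavity gives $\sin\tau r\ge2\tau\sin(r/2)$, so $s\ge2\tau^2$. The fraction
multiplying $s$ is at least $\frac{n-1}{n}\cdot\frac{n-3}{n-2}\ge\frac38$. If $\tau\ge1/2$, that
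fraction is at least $1$ and $s\ge\tau^2\E\sin^2r=\frac{n}{n+1}\tau^2\ge\frac45\tau^2$. In both cases
$\E Z^2\le1-\tau^2/4$, and so $\E Z\le1-\tau^2/8$.

\emph{The case $n=3$.} Direct integration gives
\[
 \E J=\frac{2\sin\pi\tau}{\pi\tau(2-\tau)},\qquad \E J^2=1+\frac{\sin2\pi\tau}{2\pi q}.
\]
If $\tau\ge1/2$, then $\E Z^2=(q^2+2\E J^2)/3\le3/4$, so $\E Z<8/9$. Let $\tau\le1/2$. With
$b=(q+2J)/3\ge q$,
\[
 \E[Z\mid r]\le\sqrt{b^2+\tfrac29(J-q)^2}\le b+\frac{(J-q)^2}{9q}=\frac{4q+4J+J^2/q}{9}.
\]
By \eqref{e:euler}, $\E J\le(1-\tau^2)(1+\tau/2)$ and
$\E J^2/q\le(1-4\tau^3)/q^2\le1+2\tau+3\tau^2$. Adding these gives $9\E Z\le9-\tau^2-2\tau^3$.

\emph{The case $n=2$.} Here $\xi=\cos\phi$ with $\phi$ uniform. Put $\alpha=(J+q)/(2q)\ge1$ and
$z=1-1/\alpha\in[0,1)$. Then $Z=q\alpha|1-ze^{2i\phi}|$. Parseval's identity and
$|\binom{1/4}{k}|\le\frac1{4k}$ for $k\ge1$ give
\[
 \E\big[|1-ze^{2i\phi}|^{1/2}\,\big|\,r\big]=\sum_{k\ge0}\binom{1/4}{k}^2z^{2k}
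 \le1+\frac{z^2}9\le\sqrt{1+\frac{z^2}4}\le\frac{\alpha+1}{2\sqrt\alpha}.
\]
Hence $\E[Z^{1/2}\mid r]\le\sqrt q\,(3+J/q)/4$. By \eqref{e:euler},
$\E J=\cos^2(\pi\tau/2)/q\le q(1+\tau)^2$. Therefore
\[
 \E Z^{1/2}\le\Big(1-\frac\tau2-\frac{\tau^2}8\Big)\Big(1+\frac\tau2+\frac{\tau^2}4\Big)
 \le1-\frac{\tau^2}8 .\qedhere
\]
\end{proof}

From now on $\gamma:=\tau^2/36$.

\begin{proposition}[spread data]\label{p:contr}
Let $a$ have law $\mu$.
\begin{enumerate}[(i)]
\item For every $x$ and every tangent vector $v$ at $x$, $\E|DT_a(x)v|^{1/2}\le e^{-\gamma}|v|^{1/2}$.
\item If $n\ge3$, then $\E\,d(T_a(x),T_a(y))\le e^{-3\gamma}d(x,y)$ for all $x,y$.
\item $\mu(\Ball_\eta(x))\le\eta$ for all $x$ and all $\eta\le1/2$.
\end{enumerate}
\end{proposition}
\begin{proof}
We show that $\E_\mu Z^{1/2}\le1-\gamma$, and that $\E_\mu Z\le1-3\gamma$ if $n\ge3$. The first bound
gives (i). The second gives (ii) on integrating along a minimizing geodesic from $x$ to $y$, which
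almost surely avoids $-a$.

Suppose that $K=1+\tau/36$. Let $s=1/2$, or let $s=1$ if $n\ge3$. Since $Z^s\ge q$ and
$\E_\sigma Z^s\le1$,
\[
 \E_\mu Z^s\le q+K\,\E_\sigma(Z^s-q)\le\E_\sigma Z^s+(K-1)\tau=\E_\sigma Z^s+\gamma ,
\]
and Lemma \ref{l:unif} gives both bounds.

Otherwise $2K=e^{\tau^2p/50}$ with $p=(n-1)/4$, and $K\ge1$ forces $p\ge1$. Put
$I_k=\int_{-\pi/2}^{\pi/2}\cos^kt\,dt$. From $\cos^2t\ge\cos2t$ we get $I_{4p}\ge I_{2p}/2$, that is,
$\E_\sigma\sin^{-2p}r\le2$. By Jensen's inequality,
\[
 \E_\mu\cot^2r\le(2K)^{1/p}-1=e^{\tau^2/50}-1\le\frac{\tau^2}{4\pi^2}.
\]
Moreover $J(r)\le\cos(\pi\tau/2)+\pi\tau|\cot r|$. This follows from monotonicity if $r\le\pi/2$, and
from the formula for $J$ otherwise. Thus $\E_\mu Z\le\E_\mu J\le1-\tau^2/2$, which gives both bounds.

For (iii), $\int_0^\pi\sin^{n-1}r\,dr\ge2/n$ gives $\sigma(\Ball_\eta(x))\le\eta^n/2$, and
$K\le2^{n-1}$.
\end{proof}

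\subsection{Compositions of Random Prox Mappings}\label{s:comp}

Write $T^{(\ell)}:=T_{a_\ell}\circ\cdots\circ T_{a_1}$. The next lemma is a quantitative form of the
local stable manifold argument that allows for the singularity at the antipode.

\begin{lemma}[local contraction]\label{l:local}
There is an absolute constant $C_0$ such that, for all $x\in\Sph$, $\ell\ge1$ and $R\ge1$, the
following holds with probability at least $1-C_0n\ell^2R^{-1/2}$. On $\Ball_{R^{-9}}(x)$ the mapping
$T^{(\ell)}$ is single-valued and Lipschitz with constant $2Re^{-2\gamma\ell}$.
\end{lemma}
\begin{proof}
Put $\varphi_s(t)=J_s(\arccos t)$. This function is smooth on $(-1,1]$. It and its first two
derivatives are $O((1+t)^{-5/2})$, uniformly in $s$. By \eqref{e:slerp}, with $t=\langle y,a\rangle$,
the matrix
\[
 A_a(y):=\big[\varphi_q(t)I+\varphi_q'(t)\,ya^\top+\varphi_\tau'(t)\,aa^\top\big](I-yy^\top)
\]
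acts as $DT_a(y)$ on $y^\perp$ and annihilates $y$. Hence there is an absolute constant $C_1$ such
that
\begin{equation}\label{e:lipA}
 \|A_a(y)-A_a(y')\|\le C_1\eta^{-5}d(y,y')
\end{equation}
whenever a minimizing geodesic from $y$ to $y'$ stays at distance at least $\eta$ from $-a$. Taking
$C_0$ large, we may assume $R\ge\max\{4,\ell,8C_1\}$, since otherwise the claim is vacuous.

Let $x_j=T^{(j)}(x)$, $A_j=A_{a_j}(x_{j-1})$ and $P_{k,j}=A_k\cdots A_{j+1}$. Condition on
$a_1,\dots,a_j$ and apply Proposition \ref{p:contr}(i) repeatedly to each vector of an orthonormal
basis of $x_j^\perp$. This gives $\E\|P_{k,j}\|^{1/2}\le ne^{-\gamma(k-j)}$. By Markov's inequality
and Proposition \ref{p:contr}(iii), except with probability $3n\ell^2R^{-1/2}$,
\[
 \|P_{k,j}\|\le Re^{-2\gamma(k-j)}\quad(0\le j\le k\le\ell),\qquad
 d(x_{j-1},-a_j)\ge2/R\quad(1\le j\le\ell).
\]

On this event we prove by induction on $k\le\ell$ that $T^{(k)}$ is smooth and
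$2Re^{-2\gamma k}$-Lipschitz on the ball. Let $y$ be in the ball. For $j<k$ the induction hypothesis
gives $d(T^{(j)}(y),x_j)\le2R^{-8}\le1/R$. So $T^{(k)}$ is smooth at $y$, and by \eqref{e:lipA} its
derivative is $(A_k+E_k)\cdots(A_1+E_1)$ with $\|E_j\|\le\epsilon:=2C_1R^{-3}$. Expand this product.
A term with $i$ factors $E_j$ has norm at most $R^{i+1}e^{-2\gamma(k-i)}\epsilon^i$. The derivative
therefore has norm at most
\[
 Re^{-2\gamma k}(1+Re^{2\gamma}\epsilon)^k\le Re^{-2\gamma k}(1+4C_1R^{-2})^k\le2Re^{-2\gamma k}.
\]
The ball is convex, so the induction is complete.
\end{proof}

\begin{lemma}[collapse of the whole sphere]\label{l:collapse}
There are $C_2,c_2>0$, depending only on $n$ and $\tau$, such that
$\Prob\big(\diam T^{(\ell)}(\Sph)>e^{-c_2\ell}\big)\le C_2e^{-c_2\ell}$ for all $\ell$.
\end{lemma}
\begin{proof}
Let $D_k=\diam T^{(k)}(\Sph)$, which is positive, and let $\E_k$ and $\Prob_k$ denote conditioning on
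$a_1,\dots,a_k$. Fix $\ell_0$ so that
\[
 (2e^{-2\gamma\ell_0})^{1/72}(1+C_0n\ell_0^2)\le\tfrac12,
\]
and put $\delta=e^{-2\gamma\ell_0}/2$ and $V_k=\min\{1,D_k/\delta\}^{1/72}$.

Suppose that $D_k\le\delta$, and put $\Lambda=e^{2\gamma\ell_0}D_{k+\ell_0}/(2D_k)$. Lemma
\ref{l:local} gives $\Prob_k(\Lambda>R)\le C_0n\ell_0^2R^{-1/2}$ for $1\le R\le D_k^{-1/9}$. Also
$\Lambda\le D_k^{-2}$, because $D_{k+\ell_0}\le\pi$. Together these give
$\Prob_k(\Lambda>R)\le C_0n\ell_0^2R^{-1/36}$ for all $R\ge1$. Hence
$\E_k\Lambda^{1/72}\le1+C_0n\ell_0^2$, and so $\E_kV_{k+\ell_0}\le V_k/2$. If $D_k>\delta$, then
$\E_kV_{k+\ell_0}\le1=V_k$ trivially.

Next choose $\epsilon>0$ and a positive multiple $\ell_1$ of $\ell_0$ with
$2(\pi q^{\ell_1}+2\epsilon/\tau)\le2^{-72}\delta$. By averaging over centers, some ball
$\Ball_\epsilon(z)$ has $\mu$-measure at least $\sigma(\Ball_\epsilon(z))$. If $a$ lies in this ball
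and $y\in T_a(x)$, then
\[
 d(y,z)\le q\,d(x,a)+\epsilon\le q\,d(x,z)+2\epsilon .
\]
With probability at least $p:=\sigma(\Ball_\epsilon(z))^{\ell_1}$ the next $\ell_1$ data points all
lie in the ball, and then $V_{k+\ell_1}\le1/2$. Using this when $D_k>\delta$, and the previous
paragraph when $D_k\le\delta$, we obtain $\E_kV_{k+\ell_1}\le(1-p/2)V_k$ in all cases.

Finally, $\E V_k$ is nonincreasing, since
$T^{(k+1)}(\Sph)\subset T_{a_{k+1}}\circ\cdots\circ T_{a_2}(\Sph)$. Thus $\E V_k$ decays
exponentially, and Markov's inequality gives the claim.
\end{proof}

\subsection{Expansion on Compact Groups}\label{s:exp}

In this subsection $X\in\Bcal$ is the logarithm of a Haar element of $G$, and
$\chi(r):=1/(\pi-r)$.

\begin{lemma}[moments on adjoint orbits]\label{l:orbit}
Let $w=\Ad(V)v$, where $v\in\gfr$ is a unit vector and $V$ is Haar distributed. For a symmetric
operator $H$ on $\gfr$, $\E\langle Hw,w\rangle=\ntr H$. If $H\succeq0$, then
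\[
 \E\langle Hw,w\rangle^2\le3^8(\ntr H)^2,\qquad
 \Prob\big(\langle Hw,w\rangle\ge\tfrac12\ntr H\big)\ge p_0:=3^{-8}/4 .
\]
\end{lemma}
\begin{proof}
For a unit vector $e$ put $f(V)=\langle\Ad(V)v,e\rangle$. The adjoint representation is irreducible,
so $\|f\|_2^2=1/N$. This gives the first claim. In the metric given by minus the Killing form, $G$ has
Ricci curvature $1/4$ and $\Delta f=-f$. So (F1) with $t=2\log3$ gives $\|f\|_4\le9\|f\|_2$.
Diagonalizing $H$ and using the triangle inequality in $L^2$ gives the second moment bound. The last
claim is the Paley--Zygmund inequality.
\end{proof}

\begin{lemma}[spectral estimates]\label{l:spectral}
\leavevmode
\begin{enumerate}[(i)]
\item For both families of groups, $\ntr\chi(\Rsf)^2\to\infty$ in probability as $n\to\infty$.
\item For $Sp(n)$, $\E(\ntr\chi(\Rsf))^2$ is bounded by an absolute constant.
\item For $Sp(n)$, $\E\,\ntr(\Rsf\cot\Rsf)=0$.
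\end{enumerate}
\end{lemma}
\begin{proof}
Part (i). By \eqref{e:spec} and (F2), for each constant $B$ the variable
$\ntr\min\{\chi(\Rsf)^2,B\}$ converges in probability to
\[
 \frac1{4\pi^2}\int_{[-\pi,\pi]^2}\min\big\{(\pi-|s+t|/2)^{-2},B\big\}\,ds\,dt .
\]
This tends to infinity with $B$, because the untruncated integral diverges at $(\pi,\pi)$.

Part (ii). Put $u_j=\pi-|\theta_j|$. The eigenvalues in \eqref{e:spec} are bounded by the corresponding
numbers $\pi-(u_j+u_k)/2\le\pi-\sqrt{u_ju_k}$, and $N\ge2n^2$. Hence
\[
 \ntr\chi(\Rsf)\le2\Big(\frac1n\sum_{j=1}^nu_j^{-1/2}\Big)^2 .
\]
By (F2) the one-point intensity of the $u_j$ is at most $\min\{n,n^3u^2\}$. Therefore
$\E\sum_ju_j^{-k/2}\le4n^k$ for $1\le k\le4$. For $k=1$ bound the intensity by $n$, and for $k\ge2$
bound it by $n(nu)^{k/2}$. By Hadamard's determinant inequality, the joint intensities are at most the
products of the one-point intensities. Expanding the fourth power according to which indices coincide
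gives $\E(\sum_ju_j^{-1/2})^4=O(n^4)$.

Part (iii). With $\omega$ as in (F2),
\[
 \tr(\Rsf\cot\Rsf)=n+\sum_\alpha\alpha(\theta)\cot\frac{\alpha(\theta)}2
 =\frac{\operatorname{div}(\omega(\theta)\,\theta)}{\omega(\theta)} .
\]
The roots $2\theta_j$ make $\omega$ vanish on the boundary of $[-\pi,\pi]^n$. Apply the divergence
theorem.
\end{proof}

\begin{proposition}[expansion in the mean]\label{p:expand}
For suitable $n_0$ and $n_1(\tau)$, in both cases of Theorem \ref{t:group},
\begin{equation}\label{e:expand}
 \E\log|M(X)v|>0\qquad\text{for every unit vector }v\in\gfr .
\end{equation}
\end{proposition}
\begin{proof}
The law of $X$ is $\Ad$-invariant. So $|M(X)v|$ has the law of $|J(\Rsf)w|$, where $w$ is as in Lemma
\ref{l:orbit} and independent of $X$. This quantity is at least $q$.

Case (b). The function $J/\chi$ extends to a positive continuous function on $[0,\pi]$. By Lemmas
\ref{l:orbit} and \ref{l:spectral}(i), for any $B$ and all large $n$ we have $|J(\Rsf)w|\ge B$ with
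probability at least $p_0/2$, uniformly in $v$. Choose $B>1$ with $\frac{p_0}2\log B+\log q>0$.

Case (a). Here the bound must be uniform as $\tau\to0$. Put $\Theta(r)=(J(r)-1)/\tau$. For
$\tau\le1/2$ and $r\in[0,\pi)$,
\begin{equation}\label{e:Theta}
 \Theta\ge-1,\qquad|\Theta|\le\pi\chi,\qquad|\Theta+r\cot r|\le5\tau\chi,\qquad
 \chi^2\le2\Theta^2+21 .
\end{equation}
The first inequality is $J\ge q$. The next two follow from Taylor's formula for $\sin(r-\tau r)$ and
from $r/\sin r\le\pi\chi$. The last is trivial for $r\le\pi/2$. For $r\ge\pi/2$ we have
$\sin\tau r\ge\tau$, hence $\Theta\ge|\cot r|-\pi$, while $\chi^2\le1+\cot^2r$.

Let $y=\langle\Theta(\Rsf)w,w\rangle\ge-1$ and $U=|\Theta(\Rsf)w|^2\ge y^2$. Then
\begin{equation}\label{e:split}
 \log|J(\Rsf)w|=\log(1+\tau y)+\frac12\log\Big(1+\tau^2\frac{U-y^2}{(1+\tau y)^2}\Big).
\end{equation}
By \eqref{e:Theta} and Lemmas \ref{l:orbit} and \ref{l:spectral}(ii)--(iii), there is an absolute
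constant $C_3$ with $\E y\ge-C_3\tau$ and $\E y^2\le C_3$. Since $\log(1+t)\ge t-t^2$ for $t\ge-1/2$,
the first term in \eqref{e:split} has mean at least $-2C_3\tau^2$.

The second term is nonnegative. Choose an absolute constant $C_4$ with $\Prob(|y|>C_4)\le p_0/4$, and
fix $B>0$. By \eqref{e:Theta} and Lemmas \ref{l:orbit} and \ref{l:spectral}(i), for $n$ above a
threshold depending only on $B$,
\[
 \Prob\big(U\ge C_4^2+B(1+C_4)^2\big)\ge p_0/2 .
\]
So with probability at least $p_0/4$ the second term in \eqref{e:split} is at least
$\frac12\log(1+\tau^2B)\ge\frac12\tau^2\log(1+B)$. Hence
\[
 \E\log|M(X)v|\ge\tau^2\Big(\frac{p_0}8\log(1+B)-2C_3\Big),
\]
which is positive for a large enough absolute constant $B$.
\end{proof}

\subsection{Counting Stable Cycles}\label{s:count}

Now $G$ and $\tau$ are fixed. Expansion along a typical trajectory does not by itself exclude stable
fixed points. Fixed points are exceptional trajectories, and their stability depends on the spectral
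radius of the derivative rather than its norm. We count them by the Kac--Rice method, which is used
for stable equilibria of random vector fields in \cite{BenFyoKho21}. For the spectral radius of
unconditioned random matrix products see \cite{AouSer21}.

Let $\Omega:=\exp(\tau\Bcal)$. This set is open and connected, its boundary is null, and its closure
lies in $\exp\Bcal$. For $g\in\exp\Bcal$ put $X(g):=\tau^{-1}\log g$. For $g\in\Omega$ write $M[g]$
and $L[g]$ for $M(X(g))$ and $L(X(g))$. Then
\begin{equation}\label{e:inverse}
 y\in T_a(x)\iff g:=x^{-1}y\in\overline\Omega\ \text{ and }\ a=x\exp X(g).
\end{equation}
If $a$ is Haar distributed, the increment $g$ has density $p(g):=1/\det L[g]\le\tau^{-N}$ on $\Omega$.

\begin{lemma}[anticoncentration with a prescribed product]\label{l:anti}
Let $k=2N^2$. Let $\mathcal{U}$ be the set of $(\mathbf g,h)$ with
$\mathbf g=(g_2,\dots,g_k)\in\Omega^{k-1}$, $h\in G$ and $g_1:=(g_2\cdots g_kh)^{-1}\in\Omega$. On
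$\mathcal{U}$ define $\Psi(\mathbf g,h):=M[g_k]\cdots M[g_1]$, and put
\[
 \Phi_\epsilon(h):=\sup_{Q\in\End\gfr,\ \|Q\|=1}
 \operatorname{Haar}\big\{\mathbf g:(\mathbf g,h)\in\mathcal{U},\
 |\tr(Q\Psi(\mathbf g,h))|<\epsilon\big\}.
\]
Then $\int_G\Phi_\epsilon(h)\,dh\to0$ as $\epsilon\to0$.
\end{lemma}
\begin{proof}
\emph{Step 1: the operators $I$ and $(\ad X)^2$, $X\in\gfr$, generate the algebra $\End\gfr$.} They
are symmetric, so by the double commutant theorem it suffices to show that an operator $A$ commuting
with all of them is scalar. Such an $A$ preserves each $\ker\ad X$, and therefore the center of the
centralizer of any $Y\in\gfr$. Take $Y=e_1e_2^\top-e_2e_1^\top$ in $\mathfrak{so}(n)$, or the
quaternionic matrix $Y=\operatorname{diag}(i,0,\dots,0)$ in $\mathfrak{sp}(n)$. Its centralizer is
$\mathbb{R}Y\oplus\mathfrak{so}(n-2)$ or $\mathbb{R}Y\oplus\mathfrak{sp}(n-1)$, with center
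$\mathbb{R}Y$. Thus every element of the adjoint orbit of $Y$ is an eigenvector of $A$. The orbit is
connected, so the eigenvalue is constant on it. The orbit spans $\gfr$, so $A$ is scalar.

\emph{Step 2: the left-invariant derivatives of $\Psi$ in $\mathbf g$, of all orders $\ge0$, span
$\End\gfr$ at the point where $g_2=\dots=g_k=h=I$.} Suppose that $\tr(Q\,\cdot)$ annihilates all of
them. By analyticity $\tr(Q\Psi(\mathbf g,I))=0$ for $\mathbf g$ near the identity. Take
$g_{2i-1}=e^{\tau X_i}$ and $g_{2i}=e^{-\tau X_i}$, $1\le i\le N^2$, with small $X_i$. By Lemma
\ref{l:diff},
\[
 M(-X)M(X)=J(\Rsf(X))^2=q^2\Big(I+\frac{q^2-1}{12}(\ad X)^2+O(|X|^4)\Big).
\]
The span of these operators, for small $X$, contains $I$ and every $(\ad X)^2$. By multilinearity,
$\tr(Q\,\cdot)$ vanishes on all products of at most $N^2$ operators $(\ad X)^2$. These products span
the generated algebra, because their span grows strictly with the length until it stabilizes. Step 1
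gives $Q=0$.

\emph{Step 3.} The set $\mathcal{U}$ is diffeomorphic to $\Omega^k$, hence connected. By Step 2, some
$N^2$ derivatives of $\Psi$ in $\mathbf g$ have a determinant that is analytic on $\mathcal{U}$ and
not identically zero. By Fubini's theorem, for almost every $h$ this determinant is nonzero for almost
every admissible $\mathbf g$. Fix such an $h$. For $Q\ne0$ the zero set of
$\mathbf g\mapsto\tr(Q\Psi(\mathbf g,h))$ is null. Otherwise this analytic function would vanish on an
open set, along with its derivatives, and the determinant would vanish there too.

If $\epsilon_i\to0$ and $Q_i\to Q$ with $\|Q_i\|=1$, the upper limit of the sets
$\{\mathbf g:|\tr(Q_i\Psi)|<\epsilon_i\}$ lies in the zero set for $Q$, so their measures tend to zero.
By compactness $\Phi_\epsilon(h)\to0$. The function $\Phi_\epsilon$ is lower semicontinuous, hence
measurable, and dominated convergence completes the proof.
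\end{proof}

\begin{proposition}[stable cycles are rare]\label{p:count}
Let the data be independent and Haar distributed, and let $m\ge2$. Almost surely $\Tbar$ has at most
finitely many fixed points and is a smooth local diffeomorphism near each of them. If \eqref{e:expand}
holds, the expected number of fixed points at which $D\Tbar$ has spectral radius at most $1$ tends to
zero as $m\to\infty$.
\end{proposition}
\begin{proof}
\emph{The data as a function of the cycle.} For $\mathbf x=(x_1,\dots,x_m)\in G^m$ put $x_0=x_m$ and
$g_j=x_{j-1}^{-1}x_j$. Let $\mathcal{C}$ be the compact set on which all $g_j\in\overline\Omega$, and
$\mathcal{C}'$ the open subset on which all $g_j\in\Omega$. The mapping
\[
 F(\mathbf x):=\big(x_{j-1}\exp X(g_j)\big)_{j=1}^m
\]
is smooth near $\mathcal{C}$. By \eqref{e:inverse}, the cycles of intermediate points belonging to
fixed points of $\Tbar$ are exactly the solutions $\mathbf x\in\mathcal{C}$ of
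$F(\mathbf x)=(a_1,\dots,a_m)$. The set $\mathcal{C}\setminus\mathcal{C}'$ is null, and so is its
image. By Sard's theorem, almost surely every solution is a regular point of $F$ in $\mathcal{C}'$.
There are then finitely many solutions, and Lemma \ref{l:diff} gives the first claim.

\emph{The expected count.} By Lemma \ref{l:diff}, on $\mathcal{C}'$ the differential of $F$ maps
$(v_j)$ to $\big(L[g_j]^{-1}(v_j-M[g_j]v_{j-1})\big)$. Hence
\[
 |\det DF|=|\det(I-\Pi)|\prod_{j=1}^mp(g_j),\qquad\Pi:=M[g_m]\cdots M[g_1],
\]
and $\Pi$ is the derivative of $\Tbar$ at the fixed point. If its spectral radius is at most $1$, then
$|\det(I-\Pi)|\le2^N$ and $|\tr\Pi|\le N$. Apply the area formula and the measure-preserving change of
variables $\mathbf x\mapsto(x_m,g_2,\dots,g_m)$, and bound $p(g_1)$ by $\tau^{-N}$. The expected
number of such fixed points is then at most
\begin{equation}\label{e:KR}
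 (2/\tau)^N\,\Prob\big(g_1\in\Omega,\ |\tr\Pi|\le N\big),
\end{equation}
where now $g_2,\dots,g_m$ are independent with density $p$, and $g_1=(g_2\cdots g_m)^{-1}$.

\emph{The count tends to zero.} Let $m>k=2N^2$, and put $h=g_{k+1}\cdots g_m$ and
$Q_m=M[g_m]\cdots M[g_{k+1}]$. Then $\Pi=Q_m\Psi(\mathbf g,h)$, and $(h,Q_m)$ is independent of
$\mathbf g=(g_2,\dots,g_k)$. The densities of $\mathbf g$ and $h$ are at most $\tau^{-N(k-1)}$ and
$\tau^{-N}$. For every $\epsilon>0$ the probability in \eqref{e:KR} is therefore at most
\[
 \Prob(\|Q_m\|\le N/\epsilon)+\tau^{-Nk}\int_G\Phi_\epsilon(h)\,dh .
\]
By Lemma \ref{l:anti} it remains to show that $\|Q_m\|\to\infty$ in probability.

The functions $v\mapsto\E\min\{\log|M(X)v|,B\}$ are continuous on the unit sphere of $\gfr$ and
increase with $B$. By \eqref{e:expand} and compactness, one of them is bounded below by a constant
$c>0$. For a fixed unit vector $v$, $\log|Q_mv|$ is thus at least a sum of $m-k$ uniformly bounded
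increments with conditional means at least $c$. By Chebyshev's inequality for martingales, this sum
tends to infinity in probability.
\end{proof}

\subsection{Proofs of the Theorems}\label{s:end}

\begin{proof}[Proof of Theorem \ref{t:sphere}]
By enlarging $C$ we may assume $\gamma m\ge7$. Write $\Tbar=T''\circ T'$, where $T'$ uses the first
$\lfloor m/2\rfloor$ points and $T''$ the rest. The two mappings are independent, and each uses at
least $m/3$ points. Fix $o\in\Sph$ and put $z=T'(o)$ and $y=T''(o)$. Almost surely these are single
points. The key fact is that $y$ is independent of $T'$ and $z$ is independent of $T''$.

Let $0<\beta\le\gamma/20$, and put $R=e^{\beta m}$, $\delta=R^{-9}$ and $\lambda=e^{-\gamma m/2}$.
Then $2Re^{-2\gamma m/3}\le\lambda\le1/2$. By Lemma \ref{l:local}, except with probability
$2C_0nm^2e^{-\beta m/2}$, the mapping $T'$ is $\lambda$-Lipschitz on $\Ball_\delta(y)$ and $T''$ is
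$\lambda$-Lipschitz on $\Ball_\delta(z)$. Suppose in addition that
\begin{equation}\label{e:balls}
 T'(\Ball_\delta(y))\subset\Ball_\delta(z),\qquad T''(\Ball_\delta(z))\subset\Ball_\delta(y).
\end{equation}
Then $\Tbar$ is a $\lambda^2$-contraction of $\Ball_\delta(y)$ and has a unique fixed point $x^*$ in
that ball. Every sequence \eqref{e:alg} with $x^1\in\Ball_\delta(y)$ satisfies
\begin{equation}\label{e:rate}
 d(x^k,x^*)\le2\delta\lambda^{2(k-1)}\le2e^{-9\beta mk}\qquad\forall k\ge1 .
\end{equation}

Part (i). Take $\beta=\min\{\gamma/20,c_2/27\}$. By Lemma \ref{l:collapse}, except with probability
$2C_2e^{-c_2m/3}$, we have $T'(\Sph)\subset\Ball_\delta(z)$ and $T''(\Sph)\subset\Ball_\delta(y)$.
Then \eqref{e:balls} holds. Every first iterate and every fixed point lies in $\Ball_\delta(y)$, so
\eqref{e:rate} proves the claim.

Part (ii). Take $\beta=\gamma/20$. By Proposition \ref{p:contr}(ii), for every $x$ independent of $T'$
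we have $\E\,d(T'(x),z)\le\pi e^{-\gamma m}$, and so
\begin{equation}\label{e:sync}
 \Prob\big(d(T'(x),z)>\delta/2\big)\le2\pi e^{-\gamma m/2}.
\end{equation}
The same holds with $T''$ and $y$ in place of $T'$ and $z$. Apply these two bounds at $x=y$ and $x=z$,
respectively. Since $\lambda\le1/2$, they give \eqref{e:balls} except with a further probability
$4\pi e^{-\gamma m/2}$. Let $W=\{x:T'(x)\subset\Ball_\delta(z)\}$. By \eqref{e:sync}, Fubini's theorem
and Markov's inequality, $\sigma(W)\ge1-e^{-\gamma m/4}$ except with probability
$2\pi e^{-\gamma m/4}$. If $x^0\in W$, then $x^1\in\Ball_\delta(y)$, and \eqref{e:rate} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:group}]
Part (i) follows from Propositions \ref{p:expand} and \ref{p:count} and Markov's inequality. We deduce
(ii) from (i), using (F3) in the way that \cite{LeeSimJorRec16} does for gradient descent.

Each $T_a$ is a local diffeomorphism on an open set of full measure, so preimages of null sets are
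null. In particular the sequence is uniquely determined for almost every $x^0$. Suppose that
$d(x^k,x^{k+1})\to0$. The cluster points of the sequence then form a connected set, and they are fixed
points because $\Tbar$ has closed graph. There are finitely many fixed points, so the sequence
converges to one of them. By (F3) some iterate lies in one of finitely many null sets. Thus $x^0$ lies
in a countable union of null sets.
\end{proof}

\section{Applications}\label{s:app}

\subsection{Uniform Data}
Theorem \ref{t:sphere}(i) shows that the behavior reported in \cite{LukMir26} is typical for each
fixed step once the sample is large. The constants are too crude to certify a particular run with
$m=20$.

The scale $\tau^{-2}$ in part (ii) is intrinsic. By symmetry $\E T_a(x)=(\E\cos\tau r)\,x$, so
\[
 \E\langle x,\Tbar(x)\rangle=(\E\cos\tau r)^m\ge1-\tfrac{\pi^2}2\tau^2m\qquad(\tau\le1/\pi).
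\]
When $\tau^2m$ is small, $\Tbar$ is close to the identity in mean square and cannot send most of the
sphere into a small ball.

The mechanism behind the convergence is that the iteration forgets all but the last few data points.
For uniform data this has a cost. The next statement applies in particular to the solution of
\eqref{e:mean}, which is almost surely unique \cite{ArnMic14}.

\begin{corollary}[the limit does not locate the mean]
Fix $n\ge2$ and $\tau\in(0,1)$, and let $\mu=\sigma$. Let $b_m\in\Sph$ be any measurable function of
the data that is invariant under permutations. Let $x^*_m$ be the fixed point of Theorem
\ref{t:sphere}(i), defined arbitrarily on the exceptional event. As $m\to\infty$, $d(x_m^*,b_m)$
converges in law to the distance between two independent uniform points.
\end{corollary}
\begin{proof}
Let $\ell=\lfloor\sqrt m\rfloor$. Divide the last $\ell^2$ data points into $\ell$ consecutive blocks
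of length $\ell$. Let $u_i$ be the image of the first point of block $i$ under the composition of the
$\ell$ mappings of that block. The $u_i$ are independent, and uniform by rotational symmetry. Both
$x_m^*$ and $u_\ell$ lie in the image of $\Sph$ under the last block, so $d(x_m^*,u_\ell)\to0$ in
probability by Lemma \ref{l:collapse}. Exchanging blocks shows that the law of $(b_m,u_i)$ does not
depend on $i$. For continuous $\phi$ and any fixed $o\in\Sph$, the uniform law of large numbers gives
\[
 \E\phi(d(b_m,u_\ell))=\E\,\frac1\ell\sum_{i=1}^\ell\phi(d(b_m,u_i))
 \longrightarrow\int\phi(d(o,u))\,d\sigma(u).\qedhere
\]
\end{proof}

\subsection{Von Mises--Fisher Data}
Let $\mu$ have density proportional to $e^{\kappa\langle a,e\rangle}$, where $e\in\Sph$ and
$\kappa\geq0$. By Jensen's inequality $\mu\le e^\kappa\sigma$. Theorem \ref{t:sphere} therefore applies
whenever $\kappa\le\tau^2(n-1)/200-\log2$. These laws have full support and a concentration that may
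grow linearly with the dimension. Large samples from them lie in no hemisphere, so the local results
cited in the introduction do not apply.

\section{Conclusion and Open Problems}

For large uniform samples, the constant step cyclic proximal algorithm converges globally on every
sphere and diverges almost everywhere on large symplectic and rotation groups. All of these spaces are
homogeneous and nonnegatively curved, so a global convergence theory must use finer information than
that.

Several questions remain. Our argument gives very large values of $n_0$ and $n_1(\tau)$, and we do not
know the smallest group on which divergence is typical. The explicit bounds of Theorem
\ref{t:sphere}(ii) are proved only for $n\ge3$, because Proposition \ref{p:contr}(ii) uses a first
moment. Theorem \ref{t:group} excludes stable fixed points but does not describe the long-term
behavior, which could still include attracting orbits of higher period. Finally, it would be of
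interest to determine the sign of the mean logarithmic stretch on the other compact symmetric spaces,
in particular on Grassmannians.

\end{document}
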